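\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\idty}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\interior}{int}
\newcommand{\R}{\mathbb R}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Short proofs of two theorems on sequential neural dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of a recent paper by Bolelli,
Greco and Prandi. The first excludes heteroclinic cycles and nonconstant
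periodic orbits from a discrete neural-field equation with positive inputs,
when a basis of on--off patterns satisfying a positivity condition consists of
equilibria. Here we keep the original Lyapunov function and shorten the
argument around it. The second concerns a heteroclinic cycle in $\R^3$ whose
saddles are contracting, have real simple eigenvalues, and are approached along
their leading stable directions. Under sign conditions on the transit along the
connections and on their splitting, a $C^1$-small perturbation has a unique
periodic orbit in a trapping channel near the cycle, and this orbit is
hyperbolic and attracting. We replace the nonlinear passage estimates of the
original proof by one linear equation, which governs area elements along the
flow. The new proof applies to $C^1$ vector fields, so the uniform $C^3$ bound
in the original statement can be dropped.
\end{abstract}

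\tableofcontents

\section{Introduction}

Neural activity that visits several metastable states in a fixed order is often
modeled by a trajectory following a cycle of saddle equilibria \cite{ARV}.
Bolelli, Greco and Prandi \cite{BGP} ask whether a neural-field equation can
produce such behavior. Their answer rests on two theorems. One shows that a
direct realization of the states as equilibria fails under certain structural
assumptions. The other gives conditions under which an approximation of a
heteroclinic vector field runs through the states periodically. We prove both
in full. Most of the gain is in the second, whose original proof is much the
longer.

\subsection{Prescribed equilibria in neural-field equations}

The obstruction is \cite[Theorem~3.7]{BGP}, restated here as
Theorem~\ref{thm:obstruction}. It concerns the equation
$\dot x=-x+\sigma(Wx+b)$ in $\R^n$, with a bounded increasing activation and
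positive inputs. If $n$ independent on--off patterns satisfying a positivity
condition are equilibria, then $W$ is in detailed balance. The energy of Cohen
and Grossberg \cite{CG} and Hopfield \cite{Hop} then forbids cycles. We use the
same mechanism. The simplification is that a single integral formula does the
work of the absorbing-set lemma \cite[Lemma~2.4]{BGP}, and that the decrease of
the energy is read directly from the monotonicity of $\sigma$.

\subsection{Perturbations of heteroclinic dynamics}

The second result is \cite[Theorem~4.11]{BGP}. It starts from a heteroclinic
cycle in $\R^3$ satisfying the spectral and geometric conditions
\ref{A1}--\ref{A4} below. If a $C^1$-small perturbation with a prescribed
$C^3$ bound splits every connection to the positive side, then a thin channel
near the cycle contains exactly one periodic orbit, which is hyperbolic and
attracting. Results of this type go back to Shilnikov's theorem on homoclinic
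loops \cite{Shi}, which Shashkov and Turaev \cite{ST} proved for $C^1$ systems.
For cycles in Lotka--Volterra equations, the birth of a stable limit cycle is
stated in \cite[Theorem~2]{ARV}, with the proof omitted.

The difficult part of the proof in \cite{BGP} is the passage near a saddle
(Lemma~4.7 and Section~S4 there). Three invariant manifolds are straightened
with uniform $C^3$ bounds, and the vector field is factored in the new
coordinates. This leads to power-law bounds for the passage map and its
derivative, and to an expansion of the passage time. A separate Riccati
equation gives an exit direction for each perturbed field, which is then shown
to vary continuously.

We use only two facts about the derivative of the passage map: it tends to
zero, and its first column has a limiting direction. Both follow from the
linear equation satisfied by $f\times\xi$, where $f$ is the vector field and
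$\xi$ solves the variational equation. At a saddle with eigenvalues
$-\lambda_{ss}<-\lambda_s<0<\lambda_u$, this equation has exponents
\[
  -\lambda_s-\lambda_{ss}\;<\;\lambda_u-\lambda_{ss}\;<\;\lambda_u-\lambda_s .
\]
The largest exponent is negative at a contracting saddle, which gives the first
fact. It is also simple, which gives the second. The derivative of the passage
time never has to be estimated, because the cross product with $f$ removes it.
No second derivative of $f$ occurs, and we obtain the theorem for $C^1$ vector
fields (Theorem~\ref{thm:periodic}).

The tools are known. The equation for area elements is the second compound
equation, which Muldowney \cite{Mul} and Li and Muldowney \cite{LM} used to
prove orbital stability. Indefinite quadratic forms were used to establish
hyperbolicity by Lewowicz \cite{Lew}, and Ara\'ujo and Salgado \cite{AS} applied
them to cross products along three-dimensional flows. Our contribution is to
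substitute these tools for the passage estimates. The final step, a contraction
on a chain of rectangles, follows \cite{BGP}. No lemma of that paper is used in
our proofs.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} fixes the notation and states the textbook results we
need. Section~\ref{sec:absence} proves the obstruction.
Section~\ref{sec:periodic}, which is independent of it, proves the theorem on
periodic orbits. Section~\ref{sec:summary} summarizes what the shorter proofs
give.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Heteroclinic cycles and local invariant manifolds}
\label{sec:facts}

We write $\varphi_t^f$ for the flow of a $C^1$ vector field $f$. A
\emph{heteroclinic cycle} is a set
$\Gamma=\bigcup_{i=1}^Q(\{\bar x_i\}\cup\Gamma_i^+)$, where
$\bar x_1,\dots,\bar x_Q$ are distinct equilibria, $Q\ge2$, and $\Gamma_i^+$ is
an orbit running from $\bar x_i$ to $\bar x_{i+1}$. Indices are read modulo $Q$.

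Let $g$ be a $C^1$ vector field and $K$ a compact set. The expressions
``$f\to g$'' and ``$f$ close to $g$'' refer to
$\|f-g\|_{C^1(K)}=\sup_K(|f-g|+\|Df-Dg\|)$. We use two standard results; see
\cite[Chapters~1 and~2]{PdM}.

\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{F1} \emph{Continuous dependence.} Along compact orbit segments in
  $\interior K$, both $\varphi_t^f(x)$ and $D\varphi_t^f(x)$ are continuous in
  $(f,t,x)$. By the implicit function theorem, the time and place at which such
  a segment crosses a $C^1$ surface transversally are $C^1$ functions of $x$.
  These functions and their derivatives are jointly continuous in $x$, in $f$,
  and in the surface (in the $C^1$ topology).

\item\label{F2} \emph{Stable manifold theorem.} A hyperbolic equilibrium
  $\bar x\in\interior K$ of $g$ has arbitrarily small neighborhoods $O$ with
  the following property. For $f$ close to $g$, let $W^s_{\rm loc}(f)$ and
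  $W^u_{\rm loc}(f)$ be the sets of points whose forward, respectively
  backward, orbit stays in $O$. These half-orbits converge to the unique
  equilibrium of $f$ in $O$. The two sets are $C^1$ graphs over balls in the
  stable and unstable eigenspaces of $Dg(\bar x)$, they depend continuously on
  $f$ in the $C^1$ topology, and for $f=g$ they are tangent to these
  eigenspaces at $\bar x$.
\end{enumerate}

\subsection{The discrete neural-field model}

The model is
\begin{equation}\label{eq:field}
  \dot x=f(x):=-x+\sigma(Wx+b),\qquad x\in\R^n,
\end{equation}
with $W\in\R^{n\times n}$ and $b_i>0$ for all $i$. The activation acts on each
component. It is a $C^1$ bijection $\sigma\colon\R\to(-\alpha,\beta)$ with
$\sigma'>0$ and $\sigma(0)=0$, where $0<\alpha,\beta<\infty$. We put
$\Omega=(-\alpha,\beta)^n$.

The matrix $W$ is in \emph{detailed balance} if $TW$ is symmetric for some
diagonal matrix $T$ with positive diagonal. A \emph{strict Lyapunov function}
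is a $C^1$ function $V$, defined on an open positively invariant set, such that
$\nabla V\cdot f<0$ wherever $f\ne0$.

\section{Absence of cycles for prescribed activity patterns}
\label{sec:absence}

\begin{theorem}[{\cite[Theorem~3.7]{BGP}}]\label{thm:obstruction}
Let the columns of $\bar X=[\bar x_1,\dots,\bar x_n]$ be linearly independent
equilibria of \eqref{eq:field}. Suppose that $\bar X_{ij}\in\{0,a_i\}$ for all
$i,j$, where $a_i\in(-\alpha,\beta)\setminus\{0\}$, and that
$v^\top:=(1,\dots,1)\bar X^{-1}$ has positive entries. Then $W$ is in detailed
balance, with $T=\diag(v_i/b_i)$, and
\[
  V(x)=\sum_{i=1}^nT_{ii}\int_0^{x_i}\sigma^{-1}(s)\,ds
       -\frac12x^\top TWx-x^\top Tb
\]
is a strict Lyapunov function on $\Omega$. Equation \eqref{eq:field} has no
heteroclinic cycle and no nonconstant periodic orbit.
\end{theorem}

\begin{proof}
Let $D=\diag(\sigma^{-1}(a_i)/a_i)$. For each $j$ we have
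$W\bar x_j+b=\sigma^{-1}(\bar x_j)=D\bar x_j$ and $v^\top\bar x_j=1$. The
$\bar x_j$ form a basis, so $W=D-bv^\top$, and $TW=TD-vv^\top$ is symmetric.
With $y=Wx+b$, it follows that $\nabla V=T(\sigma^{-1}(x)-y)$ and
\[
  \nabla V\cdot f
  =-\sum_{i=1}^nT_{ii}\bigl(y_i-\sigma^{-1}(x_i)\bigr)\bigl(\sigma(y_i)-x_i\bigr).
\]
Since $\sigma$ is increasing, both brackets have the sign of $f_i(x)$. Hence
$\nabla V\cdot f<0$ unless $f(x)=0$.

Every solution satisfies, for $h\ge0$,
\[
  x(t)=e^{-h}x(t-h)+\int_0^he^{-\theta}\sigma\bigl(y(t-\theta)\bigr)\,d\theta .
\]
The right-hand side is an average of $x(t-h)$ and of points of $\Omega$. So
$\Omega$ is positively invariant, and letting $h\to\infty$ shows that every
solution bounded on $\R$ lies in $\Omega$. A heteroclinic cycle or nonconstant
periodic orbit would therefore lie in $\Omega$, and one turn around it would
strictly decrease $V$. This is impossible.
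\end{proof}

\section{Periodic orbits near a heteroclinic cycle}
\label{sec:periodic}

Let $g\in C^1(\R^3,\R^3)$ have a heteroclinic cycle $\Gamma$ in the interior of
a compact set $K$. We assume the following for every $i$.

\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} The eigenvalues of $Dg(\bar x_i)$ are real, with
  $-\lambda_{ss}^i<-\lambda_s^i<0<\lambda_u^i$.
\item\label{A2} The saddle is contracting: $\lambda_s^i>\lambda_u^i$.
\item\label{A3} The orbit $\Gamma_{i-1}^+$ arrives at $\bar x_i$ tangent to the
  eigendirection of $-\lambda_s^i$.
\end{enumerate}

Condition~\ref{A3} is the usual reformulation of the requirement that
$\Gamma_{i-1}^+$ avoid the strong stable manifold, and it is the form in which
\cite{BGP} uses that requirement. A fourth assumption will be stated once the
exit direction is defined.

\subsection{Sections and transition maps}
\label{sec:sections}

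Near $\bar x_i$ we use linear coordinates $(x_1,x_2,x_3)$, centered at
$\bar x_i$, in which
\[
  Dg(\bar x_i)=\Lambda_i:=\diag(\lambda_u^i,-\lambda_s^i,-\lambda_{ss}^i).
\]
We orient them so that $\Gamma_i^+$ is tangent to the positive $x_1$-axis and
$\Gamma_{i-1}^+$ to the positive $x_2$-axis. Norms, transposes and cross
products near $\bar x_i$ refer to these coordinates. Fix disjoint neighborhoods
$O_i\subset\interior K$ of the saddles as in \ref{F2}.

By \emph{adapted charts} we mean $C^1$ charts $(u,s,w)$, one for each $f$ close
to $g$, defined on a fixed neighborhood of $\bar x_i$ in $O_i$, in which
\[
  W^s_{\rm loc}(f)=\{u=0\},\qquad W^u_{\rm loc}(f)=\{s=w=0\}.
\]
They must depend continuously on $f$ in the $C^1$ topology, and for $f=g$ the
differential at $\bar x_i$ must be the identity. Such charts exist. Indeed,
write the graphs in \ref{F2} as $x_1=h_s^f(x_2,x_3)$ and
$(x_2,x_3)=h_u^f(x_1)$, and put
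\[
  u=x_1-h_s^f(x_2,x_3),\qquad (s,w)=(x_2,x_3)-h_u^f(x_1).
\]
We fix any family of adapted charts. For $\delta>0$ consider the box
$B_i^f=\{|u|,|s|,|w|\le\delta\}$ and the sections
\[
  \Sigma_i^{\rm in}=B_i^f\cap\{s=\delta,\ u>0\},\qquad
  \Sigma_i^{\rm out}=B_i^f\cap\{u=\delta\},
\]
with coordinates $(u,w)$ and $z=(s,w)$, respectively. Put
$\rho_i=\lambda_s^i/(2\lambda_{ss}^i)$.

Throughout, $\delta$ is first fixed sufficiently small, and $f$ is then taken
sufficiently close to $g$. The boxes then have two properties.

\begin{enumerate}[label=\textup{(B\arabic*)}]
\item\label{B1} The field $f$ points strictly into $B_i^f$ across the faces
  $|s|=\delta$ and $|w|=\delta$, and strictly out across the faces $|u|=\delta$.
\item\label{B2} The orbit $\Gamma_i^+$ leaves $B_i^g$ at $q_i=(\delta,0,0)$. It
  next meets a box at a point $(0,\delta,\omega_i)$ of $B_{i+1}^g$, with
  $|\omega_i|<\rho_{i+1}\delta$.
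\end{enumerate}

For \ref{B1}, note that in its chart $g$ reads $\Lambda_iX+o(|X|)$, where
$X=(u,s,w)$, and that strict inequalities on compact faces persist under
perturbation. For \ref{B2}, split $\Gamma_i^+$ into an initial part on the
positive $u$-axis at $\bar x_i$, a compact middle arc, and a final part in the
plane $\{u=0\}$ at $\bar x_{i+1}$. Small boxes miss the middle arc. On the final
part, \ref{A3} gives $s>0$ and $w=o(s)$ near the saddle, so the entry point has
$s=\delta$ and $w=o(\delta)$.

By \ref{B1}, \ref{B2} and \ref{F1}, an $f$-orbit leaving $\Sigma_i^{\rm out}$
near $z=0$ next meets a box on the face $s=\delta$ of $B_{i+1}^f$. The
$(u,w)$-coordinates of the arrival point define the \emph{global map}
$\Psi_i^f(z)$, whose first component we call $U_i^f(z)$. Both $\Psi_i^f(z)$ and
$D\Psi_i^f(z)$ are continuous in $(f,z)$, and the corresponding orbit segment
tends to an arc of $\Gamma_i^+$ as $(f,z)\to(g,0)$. The \emph{splitting} of the
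$i$-th connection is
\[
  d_i(f):=U_i^f(0).
\]
Since $\Psi_i^g(0)=(0,\omega_i)$, we have $d_i(f)\to0$ as $f\to g$.

The qualitative properties of the passage through a box follow by compactness.

\begin{lemma}\label{lem:passage}
Assume \ref{A1} and \ref{A3}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The $f$-orbit of $(u,w)\in\Sigma_i^{\rm in}$, $u<\delta$, stays in
  $B_i^f$ until it reaches $\Sigma_i^{\rm out}$. The exit time $\tau_i^f(u,w)$
  is finite, and both it and the exit point $z_i^f(u,w)$ are $C^1$ in $(u,w)$.
\item If $f_0$ is close to $g$, then $\tau_i^f(u,w)\to\infty$ and
  $z_i^f(u,w)\to0$ as $(f,u)\to(f_0,0^+)$, uniformly in $w$.
\item As $(f,u,w)\to(g,0^+,\omega_{i-1})$, the orbit segments in \textup{(i)}
  accumulate only on $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The initial point is not in $W^s_{\rm loc}(f)$. By \ref{F2}, its orbit can
neither stay in the box forever nor reach $\{u=0\}$ before leaving. By \ref{B1}
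it leaves transversally through $u=\delta$, and \ref{F1} applies.

(ii) Let $f_k\to f_0$ and $u_k\to0^+$. After passing to a subsequence, assume
$w_k\to w_0$. Denote the corresponding orbit segments by $x_k(t)$,
$0\le t\le\tau_k$. The $f_0$-orbit of $(0,\delta,w_0)$ stays in
$B_i^{f_0}\cap\{u=0\}$ for all $t\ge0$, so $\tau_k\to\infty$ by \ref{F1}.

Now let $t_k\le\tau_k$ and $t_k\to\infty$. By \ref{F1}, any limit point of
$x_k(t_k)$ has its whole backward $f_0$-orbit in the box. By \ref{F2} it
therefore belongs to
\begin{equation}\label{eq:axis}
  \{0\le u\le\delta,\ s=w=0\}.
\end{equation}
The choice $t_k=\tau_k$ shows that the exit points tend to $z=0$.

(iii) Take $f_0=g$ and $w_0=\omega_{i-1}$, and consider a limit of points
$x_k(t_k)$. If $t_k$ has a bounded subsequence, the limit lies on the orbit of
$(0,\delta,\omega_{i-1})$, which is $\Gamma_{i-1}^+$. Otherwise it lies in
\eqref{eq:axis}, which for $g$ is contained in $\{\bar x_i\}\cup\Gamma_i^+$.
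\end{proof}

\subsection{Area elements along the local passage}

We need one fact about linear equations. Consider the closed cone
\[
  \mathcal K=\Bigl\{N\in\R^3:\ N_3\ge\sqrt{N_1^2+N_2^2}\Bigr\}.
\]

\begin{lemma}\label{lem:linear}
Let $\kappa>0$ and $M_0=\diag(\mu_1,\mu_2,\mu_3)$, with $\mu_3\le-2\kappa$ and
$\mu_1,\mu_2\le\mu_3-4\kappa$. Let $M(t)$ be continuous on an interval $I$, with
$\|M(t)-M_0\|\le\kappa$. The solutions of $\dot N=M(t)N$ have the following
properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|N(t)|\le e^{-\kappa(t-t_0)}|N(t_0)|$ for $t\ge t_0$.
\item If $N(t_0)\in\mathcal K$, then $N(t)\in\mathcal K$ for $t\ge t_0$.
\item If $I=(-\infty,0]$, at most one solution with $|N(0)|=1$ stays in
  $\mathcal K$ on all of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\langle MN,N\rangle\le-\kappa|N|^2$.

Put $c=\mu_3-2\kappa$, $Y=e^{-ct}N$, $S=\diag(-1,-1,1)$ and
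$J(Y)=\langle SY,Y\rangle$. The diagonal entries of $S(M_0-c\idty)$ are at least
$2\kappa$, so
\begin{equation}\label{eq:J}
  \frac{d}{dt}J(Y)=2\langle SY,(M-c\idty)Y\rangle\ge2\kappa|Y|^2 .
\end{equation}
Thus $J\ge0$ is preserved in forward time. For a nonzero solution, $J\ge0$
prevents $Y_3$ from vanishing, and (ii) follows.

If a solution stays in $\mathcal K$ on $(-\infty,0]$, then \eqref{eq:J} gives
$2\kappa\int_{-\infty}^0|Y|^2\le J(Y(0))<\infty$. Two distinct unit vectors of
$\mathcal K$ are linearly independent. So if (iii) failed, a linear combination
of two solutions would give a square-integrable $Y$ with $Y(0)\ne0$ and
$Y_3(0)=0$. But then \eqref{eq:J} gives
$|Y(t)|^2\ge-J(Y(t))\ge-J(Y(0))=|Y(0)|^2$ for all $t\le0$, a contradiction.
\end{proof}

We apply this to the area element spanned by the vector field and a variation
of the orbit.

\begin{lemma}\label{lem:area}
Assume \ref{A1}--\ref{A3}, and let $\delta$ be sufficiently small. There is a
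unit vector $e_i^{\rm out}\in\R^2$ such that, as $(f,u)\to(g,0^+)$, uniformly
for $|w|\le\rho_i\delta$,
\begin{equation}\label{eq:limits}
  Dz_i^f\longrightarrow0,\qquad
  \frac{\partial_uz_i^f}{|\partial_uz_i^f|}\longrightarrow e_i^{\rm out},\qquad
  \frac{z_i^f}{|z_i^f|}\longrightarrow e_i^{\rm out}.
\end{equation}
The denominators are nonzero for $f$ close to $g$ and $u$ small.
\end{lemma}

\begin{proof}
We omit the index $i$, and write $z$ and $\tau$ for $z_i^f$ and $\tau_i^f$.

\smallskip\noindent
\emph{Step 1. The equation for area elements.}
Let $x$ be the point $(u,w)$ of $\Sigma^{\rm in}$. For $h\in\R^2$, let $\hat h$
be the tangent vector to $\Sigma^{\rm in}$ at $x$ with coordinates $h$. Working
in the linear coordinates, put
\[
  N_h(t)=f(\varphi_t^f(x))\times D\varphi_t^f(x)\hat h,\qquad 0\le t\le\tau .
\]
Both factors solve $\dot\xi=Df(\varphi_t^f(x))\xi$. The identity
$A\xi\times\eta+\xi\times A\eta=((\tr A)\idty-A^\top)(\xi\times\eta)$ gives
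\begin{equation}\label{eq:area}
  \dot N_h=M^f(\varphi_t^f(x))\,N_h,\qquad M^f:=(\tr Df)\idty-Df^\top .
\end{equation}
At the saddle,
\[
  M_0:=M^g(\bar x)
  =\diag(-\lambda_s-\lambda_{ss},\ \lambda_u-\lambda_{ss},\ \lambda_u-\lambda_s).
\]
By \ref{A1} and \ref{A2}, this matrix satisfies the hypotheses of
Lemma~\ref{lem:linear} with
$\kappa=\min\{(\lambda_s-\lambda_u)/2,(\lambda_{ss}-\lambda_s)/4\}$. For small
$\delta$ and $f$ close to $g$ we have $\|M^f-M_0\|\le\kappa$ on the box, so the
lemma applies to \eqref{eq:area}.

\smallskip\noindent
\emph{Step 2. Contraction.}
The derivative of the exit point $y=\varphi_\tau^f(x)$ in the direction
$\hat h$ is $D\varphi_\tau^f(x)\hat h$ plus a multiple of $f(y)$. Taking the
cross product with $f(y)$, we get
\begin{equation}\label{eq:exit}
  E\,Dz\,h=N_h(\tau).
\end{equation}
Here $E\colon\R^2\to\R^3$ sends $k$ to $f(y)\times\hat k$, where $\hat k$ is the
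tangent vector to $\Sigma^{\rm out}$ at $y$ with coordinates $k$. By
Lemma~\ref{lem:passage}(ii), $y\to q$. So $E$ converges, and its limit is
injective because $g(q)$ is transverse to $\Sigma^{\rm out}$. Consequently the
left inverse $(E^\top E)^{-1}E^\top$ converges as well. Since $|N_h(0)|$ is at
most a constant times $|h|$, Lemma~\ref{lem:linear}(i) gives
$\|Dz\|\le Ce^{-\kappa\tau}\to0$.

\smallskip\noindent
\emph{Step 3. Direction.}
Let $N=N_{(1,0)}$. For $f=g$ and $u=0$, the formula for its initial value gives
\[
  N(0)=(0,-\lambda_s\delta,-\lambda_{ss}w)\times(1,0,0)+o(\delta)
      =(0,-\lambda_{ss}w,\lambda_s\delta)+o(\delta).
\]
Since $\lambda_{ss}|w|\le\lambda_s\delta/2$, this vector is interior to
$\mathcal K$ when $\delta$ is small. By continuity and compactness, the same
holds for $f$ close to $g$, $u$ small and $|w|\le\rho\delta$. Then
$N(t)\in\mathcal K\setminus\{0\}$ on $[0,\tau]$, by Lemma~\ref{lem:linear}(ii).

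Suppose that $N(\tau)/|N(\tau)|\to\nu$ along a sequence with
$(f,u)\to(g,0^+)$. Because $\tau\to\infty$ and $y\to q$, the functions
$t\mapsto N(\tau+t)/|N(\tau)|$ converge, on compact subsets of $(-\infty,0]$, to
the solution of
\[
  \dot Z=M^g(\varphi_t^g(q))\,Z,\qquad Z(0)=\nu .
\]
This solution stays in $\mathcal K$. By Lemma~\ref{lem:linear}(iii), the unit
vector $\nu$ is the same for all sequences, so $N(\tau)/|N(\tau)|$ converges. By
\eqref{eq:exit}, $\partial_uz/|N(\tau)|$ converges to a nonzero vector. Its
normalization is $e^{\rm out}$, and the second limit follows.

Finally, fix $\eta\in(0,1)$. For $f$ close to $g$ and $u$ small, we have
$\bigl|\partial_uz-|\partial_uz|e^{\rm out}\bigr|\le\eta|\partial_uz|$ on
$(0,u]\times\{w\}$. Moreover $z(0^+,w)=0$ by Lemma~\ref{lem:passage}(ii).
Integration gives $|z-\ell e^{\rm out}|\le\eta\ell$, where
$\ell=\int_0^u|\partial_uz|\in(0,\infty)$. This proves the third limit.
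\end{proof}

\subsection{The trapping channel}

Taking $f=g$ in the third limit of \eqref{eq:limits} shows that $e_i^{\rm out}$
is the limiting exit direction called $e_i^{\rm out}(g)$ in \cite{BGP}. The
last assumption of that paper therefore reads as follows.

\begin{enumerate}[label=\textup{(A\arabic*)},start=4]
\item\label{A4} The transit is positive: $DU_i^g(0)\,e_i^{\rm out}>0$ for every
  $i$.
\end{enumerate}

Let $\Phi_i^f=\Psi_i^f\circ z_i^f$ be the map from one incoming face to the
next. The following notion is that of \cite[Definition~4.10]{BGP}.

\begin{definition}\label{def:channel}
Let $R_i\subset\Sigma_i^{\rm in}$ be compact sets with nonempty relative
interior, on which the maps $\Phi_i^f$ are defined. Suppose that
$\Phi_i^f(R_i)\subset R_{i+1}$, and that the orbit of each $x\in R_i$ first
meets $\Sigma_{i+1}^{\rm in}$ at $\Phi_i^f(x)$. The union of the orbit segments
from $x$ to $\Phi_i^f(x)$, over all $i$ and all $x\in R_i$, is a
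\emph{trapping channel}.
\end{definition}

\begin{theorem}\label{thm:periodic}
Let $g\in C^1(\R^3,\R^3)$ satisfy \ref{A1}--\ref{A4}, for adapted charts and a
sufficiently small $\delta$. For each neighborhood $\mathcal U$ of $\Gamma$
there is $\varepsilon>0$ such that every $f\in C^1(\R^3,\R^3)$ with
\[
  \|f-g\|_{C^1(K)}<\varepsilon,\qquad d_i(f)>0\quad(i=1,\dots,Q)
\]
has a trapping channel $\mathscr C_f\subset\mathcal U$ with these properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The channel contains exactly one periodic orbit $\gamma_f$.
\item This orbit is hyperbolic and asymptotically stable, and it attracts every
  orbit that meets $\mathscr C_f$.
\item The period of $\gamma_f$ tends to infinity as $f\to g$ through such
  fields.
\end{enumerate}
\end{theorem}

\begin{proof}
For $r>0$ put $I_i=[\omega_{i-1}-r,\omega_{i-1}+r]$. By \ref{B2}, we have
$I_i\subset[-\rho_i\delta,\rho_i\delta]$ when $r$ is small. Choose $r$ and
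$\varepsilon$ so small that, whenever $\|f-g\|_{C^1(K)}<\varepsilon$, the map
$\Phi_i^f$ is defined on $(0,r]\times I_i$, the corresponding orbit segments lie
in $\mathcal U$, and
\begin{equation}\label{eq:two}
  \|D\Phi_i^f\|\le\tfrac12,\qquad
  \partial_u(U_i^f\circ z_i^f)=DU_i^f(z_i^f)\,\partial_uz_i^f>0
  \qquad\text{on }(0,r]\times I_i .
\end{equation}
The first two requirements can be met by Lemma~\ref{lem:passage} and the
continuity of the global map. The inequalities \eqref{eq:two} follow from the
first two limits in \eqref{eq:limits} and from \ref{A4}. Keeping $r$ fixed,
decrease $\varepsilon$ so that $|\Psi_i^f(0)-(0,\omega_i)|<r/2$.

By Lemma~\ref{lem:passage}(ii), $\Phi_i^f(0^+,w)=\Psi_i^f(0)$. Integrating
\eqref{eq:two} in $u$ gives
\begin{equation}\label{eq:step}
  |\Phi_i^f(u,w)-\Psi_i^f(0)|\le\frac u2,\qquad
  U_i^f\bigl(z_i^f(u,w)\bigr)>d_i(f).
\end{equation}
Define
\[
  R_i=[d_{i-1}(f),r]\times I_i .
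\]
Since $0<d_{i-1}(f)<r/2$, this is a nondegenerate compact rectangle in
$(0,r]\times I_i$. By \eqref{eq:step}, $\Phi_i^f(R_i)\subset\interior R_{i+1}$.
An orbit starting at $x\in R_i$ crosses $B_i^f$ and then meets no box before
$\Phi_i^f(x)$. Hence the rectangles define a trapping channel
$\mathscr C_f\subset\mathcal U$.

The rectangles are convex, so by \eqref{eq:two} the first-return map
$P=\Phi_Q^f\circ\dots\circ\Phi_1^f$ is a contraction of $R_1$ into its interior.
Its fixed point $p$ lies on a periodic orbit $\gamma_f\subset\mathscr C_f$. The
nontrivial Floquet multipliers are the eigenvalues of $DP(p)$, and they have
modulus at most $2^{-Q}$. Thus $\gamma_f$ is hyperbolic and asymptotically
stable. An orbit that meets $\mathscr C_f$ reaches $R_1$, and its successive
returns converge to $p$. It therefore converges to $\gamma_f$, and if it is
periodic it equals $\gamma_f$. This proves (i) and (ii).

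Let $(u_i,w_i)$ be the point of $\gamma_f$ in $R_i$. By \eqref{eq:step},
$u_{i+1}\le d_i(f)+u_i/2$. Hence $\max_iu_i\le2\max_id_i(f)\to0$ as $f\to g$.
The period is at least $\tau_1^f(u_1,w_1)$, which tends to infinity by
Lemma~\ref{lem:passage}(ii).
\end{proof}

\begin{remark}
Theorem~\ref{thm:periodic} contains \cite[Theorem~4.11]{BGP}. There, $f$ and
$g$ are $C^3$, the norm $\|f\|_{C^3(K)}$ is bounded in advance, and the charts
also straighten the strong stable manifold. With a suitable scaling of our
linear coordinates, such charts are adapted in the sense of
Section~\ref{sec:sections}. Our proof is unchanged if the charts are given only
on a class of fields containing $g$, and $f$ ranges over that class. The
sections, the splittings and the exit directions are then those of \cite{BGP}.
In that paper \ref{A4} and $d_i(f)>0$ are hypotheses that do not depend on the
size of the sections. We use them for one small $\delta$, which need not depend
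on $\mathcal U$.
\end{remark}

\section{Summary and conclusions}
\label{sec:summary}

Under the assumptions of Theorem~\ref{thm:obstruction}, the absence of cycles
follows from the identity $TW=TD-vv^\top$, the monotonicity of $\sigma$, and
variation of constants. Under those of Theorem~\ref{thm:periodic}, the periodic
orbit comes from the two inequalities \eqref{eq:two}, both of which are derived
from the linear equation \eqref{eq:area}.

We do not recover the power-law bounds or the expansion of the passage time in
\cite[Lemma~4.7]{BGP}. They are not part of the theorem, and the proof above
shows that it does not depend on them. In return, the only control needed on
the size of the perturbation is in the $C^1$ norm, which is what the universal
approximation step in \cite{BGP} provides. The positivity of the splittings
remains a separate hypothesis.

\end{document}
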